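# Arbitrarily Weak Feedback Can Hide Joint Nonlinear Effects from Single-variable Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data and single-variable interventions identify joint effects in confounded additive Gaussian noise models that are acyclic, and also in those that are linear. We ask whether both restrictions can be lifted, and show that they cannot. We construct two smooth, contractive models with the same graph and the same noise covariance. They agree observationally and under every single-variable intervention, yet their joint effects have opposite signs almost everywhere. Both can be taken arbitrarily close to one linear acyclic model. We then show that any such failure needs a treatment whose noise is correlated, but not partially correlated, with the outcome noise. If there is no such treatment, a closed-form combination of regressions gives the joint effect under arbitrary nonlinear feedback. Whether this condition holds can be read from the same distributions.

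## 1 MOTIVATION & CONTRIBUTION

Testing every combination of $K$ treatments is rarely affordable, while perturbing them one at a time often is. Saengkyongam and Silva (2020) proved that the cheaper design, together with observational data, determines the effect of setting all the treatments at once. They allow nonlinear mechanisms and hidden confounders. They require additive Gaussian noise and an acyclic graph.

Their motivating application is gene regulation, where feedback is common. To run their method on a DREAM4 network, they first delete edges until no cycle is left. It is natural to ask whether the theorem would survive if those edges were kept.

There are good reasons to expect so. In linear models, cycles are no obstacle to this design (Hyttinen et al., 2012). Nonlinear cyclic models are already trained on single-variable interventions and then used to predict joint ones (Sethuraman et al., 2023). Each unknown treatment mechanism has only $K-1$ arguments, while each of the $K+1$ regimes supplies a density with $K$ arguments.

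**Example 1.** Three genes regulate each other and affect a phenotype $Y$. Fixing any one gene leaves the other two in a loop. No available experiment produces an acyclic system, so an induction along a causal order has nowhere to start. We would still like to predict $Y$ when all three genes are fixed.

**Contribution:** We first show that the theorem is false without acyclicity, even when the graph and the noise distribution are known and the feedback is arbitrarily weak (Theorem 1). Not even the sign of the joint effect is identified. We then give a condition on the confounding alone under which no feedback can cause this failure, and an explicit formula for the joint effect (Theorem 2). The condition holds generically. Near the counterexample, however, the number of samples needed is unbounded (Proposition 1).

## 2 BACKGROUND & RELATED WORK

### 2.1 BACKGROUND

**Cyclic Structural Causal Models:** A structural causal model (SCM) has one equation for each variable. When there are cycles, the observed variables are defined as the simultaneous solution of these equations (Bongers et al., 2021). The graph has an edge $j\to k$ if the $k$th mechanism depends on the $j$th variable. It has a bidirected edge wherever two noise variables are dependent.

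**Perfect Intervention:** The intervention $do(X_k=t)$ substitutes $X_k=t$ for the $k$th equation. The remaining equations and the law of the noise stay as they were. Interventions at independently randomized levels are mixtures of these, so they carry no further information.

### 2.2 RELATED WORK

**Joint Effects in Acyclic SCMs:** The closest work is that of Saengkyongam and Silva (2020). Besides their identification theorem, they give a counterexample with binary variables and non-additive noise. Kekić et al. (2025) replace additive noise by an outcome mechanism that is additive across treatments. Jeunen et al. (2022) and Elahi et al. (2024) study the reverse task of recovering effects from joint interventions. All of these works assume acyclicity.

**Cyclic SCMs:** Hyttinen et al. (2012) characterize the experiments that identify linear cyclic models with confounders. The single-variable design is one of them. Sethuraman and Fekri (2025) treat nonlinear cyclic models with correlated Gaussian noise. Under faithfulness they recover an interventional Markov equivalence class. They observe exact recovery from single-variable interventions in experiments, and leave the corresponding theory open.

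Mokhtarian et al. (2023) show that different cyclic graphs can imply the same conditional independences under all single-variable experiments. That does not make the distributions equal, as the linear case shows. Our two models have equal distributions. To our knowledge, no such example was known for additive Gaussian noise.

**Measure-preserving Maps:** Rotating by an angle that depends on the radius is a standard source of unidentifiability in nonlinear ICA (Hyvärinen and Pajunen, 1999). It is also used in causal representation learning (Buchholz et al., 2023), where it acts on latent variables and shows that too few interventions are insufficient. We borrow this map. Our variables are observed and all of them are intervened on, so the difficulty is to hide the rotation from every experiment. We do so with a reflection symmetry, a classical device for reversible differential equations (Lamb and Roberts, 1998).

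## 3 PROBLEM SETTING

The treatments $X=(X_1,\dots,X_K)$ and the outcome $Y$ satisfy

$$
Y=f_Y(X)+U_Y,\qquad X_k=f_k(X_{-k})+U_k,\quad k=1,\dots,K. \tag{1}
$$

The mechanisms are continuous, and $(U,U_Y)\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Write $f=(f_1,\dots,f_K)$ and $r(x)=x-f(x)$.

We require every intervention to have a unique equilibrium: for each $S\subseteq\{1,\dots,K\}$, the map $x\mapsto(x_S,r_{-S}(x))$ is a homeomorphism of $\mathbb R^K$. This holds if $f$ is acyclic, and it holds if $f$ is a contraction. From now on, *model* means an SCM with these properties.

Two models are *indistinguishable* if they give $(X,Y)$ the same law observationally and under $do(X_k=t)$ for all $k$ and all $t\in\mathbb R$. The query is the joint effect

$$
\mathbb E[Y\mid do(X=x)]=f_Y(x).
$$

## 4 UNIDENTIFIABILITY UNDER WEAK FEEDBACK

**Theorem 1 (Unidentifiability of joint effects).** *Let $K=24$. There are a strictly lower triangular matrix $L$ with $\|L\|_2\le 1/2$ and a positive definite matrix $\Sigma$ with the following property. For every $\delta\in(0,1/2)$ there are models $\mathcal M^+$ and $\mathcal M^-$, with $C^\infty$ mechanisms, the same graph, and noise covariance $\Sigma$, such that:*

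1. *the maps $x\mapsto f^\pm(x)-Lx$ are bounded by $\delta$ and are $\delta$-Lipschitz;*
2. *$\mathcal M^+$ and $\mathcal M^-$ are indistinguishable;*
3. *$f_Y^+(x)=-f_Y^-(x)$ for all $x$, and this value is nonzero for almost all $x$.*

The two models will explain each observation by noise vectors that are rotated in opposite directions. Section 4.1 finds functions that can be held fixed without revealing the direction. Section 4.2 builds additive noise models in which the relevant interventions fix exactly these functions. Section 4.3 checks every regime.

Throughout, $\varepsilon>0$ is sufficiently small. We call a smooth map *small* if its values and first derivatives are uniformly $O(\varepsilon)$. By the contraction mapping theorem, an invertible linear map plus a small map is a diffeomorphism. Its inverse is the inverse linear map plus a small map.

### 4.1 A BALANCING LEMMA

Write $m\in\mathbb R^8$ as two blocks, $(y,z_1,z_2,z_3)$ and $(y',z_1',z_2',z_3')$. Put $\theta=\varepsilon \exp(-|m|^2)$. Let $T_\pm$ fix the six $z$-coordinates and send

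$$
(y,y')\mapsto(y\cos\theta\mp y'\sin\theta,\ \ y'\cos\theta\pm y\sin\theta).
$$

These maps preserve $|m|$, are inverse to each other, and equal the identity plus a small map. In polar coordinates for $(y,y')$, they shift the angle by an amount that does not depend on the angle. Hence they have Jacobian determinant one. They also preserve $\mathcal N(n,I)$ whenever the $y$- and $y'$-coordinates of $n$ vanish.

We say that $h:\mathbb R^8\to\mathbb R$ is *balanced for* a vector $e$ if, at every $m$, the quantity

$$
W_\pm(m)=\exp\!\Big(\frac{\langle e,T_\pm m\rangle^2}{2|e|^2}\Big)\;\partial_e(h\circ T_\mp)(T_\pm m) \tag{2}
$$

is the same for both signs. Here $\partial_e$ is the directional derivative.

**Lemma 1.** *Let $z$ be one of $z_1,z_2,z_3$, and let $\omega$ collect the other five $z$-coordinates. Let $e$ have entries one at $y$ and $z$, and zero elsewhere. There is a small function $\eta$ such that*

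$$
h=\tfrac14(5z-y)+\eta+(\text{any linear function of }\omega)
$$

*is balanced for $e$. The function $\eta$ is odd under $(y,z)\mapsto(-y,-z)$, and depends on $y'$ and $\omega$ only through $y'^2$ and $|\omega|^2$.*

*Proof.* **Reduction to an ordinary differential equation.** Put

$$
a=\varepsilon \exp(-|\omega|^2),\qquad q=y^2+y'^2+z^2,
$$

so that $\theta=a\exp(-q)$. Write $c=\cos\theta$, $s=\sin\theta$ and $Z=cy+z$. Then $\langle e,T_\pm m\rangle=Z\mp sy'$.

The derivative in (2) is $V_\pm h$, where $V_\pm=DT_\mp(T_\pm m)e$. This vector field has no $\omega$-component. In the coordinates $(y,y',z)$ it is

$$
V_\pm=(c,\mp s,1)\pm2\theta(Z\mp sy')\,(-y',y,0).
$$

The second term comes from differentiating the angle. In particular,

$$
V_\pm y=c+2\theta sy'^2\mp2\theta Zy',\qquad V_\pm z=1,\qquad V_\pm q=2(Z\mp sy').
$$

Let $\alpha=sy'Z/2$. The exponential in (2) is $\exp(\mp\alpha)$ times a factor common to both signs. So $h$ is balanced exactly when $Vh=0$, where

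$$
V=\tfrac12\big(\exp(\alpha)V_--\exp(-\alpha)V_+\big).
$$

We compute

$$
\begin{aligned}
Vy&=(c+2\theta sy'^2)\sinh\alpha+2\theta Zy'\cosh\alpha,\\
Vz&=\sinh\alpha,\\
Vq&=2Z\sinh\alpha+2sy'\cosh\alpha.
\end{aligned}
$$

All three are odd in $y'$, which lets us remove a common factor. Put $\rho=\tanh(\alpha)/\alpha$ and $v=q-y^2-z^2=y'^2$. Then $Vq=sy'\cosh\alpha\,(2+\rho Z^2)$, and $(Vy,Vz)=(Vq)\,\Phi$ with

$$
\Phi=\frac{Z}{4+2\rho Z^2}\Big(\frac{4\theta}{s}+\rho\,(c+2\theta sv),\ \ \rho\Big). \tag{3}
$$

Since $\rho$ is an analytic function of $\alpha^2=s^2Z^2v/4$, the right side of (3) is a smooth function of $(y,z,q,\theta)$. It therefore suffices to find a smooth function of $(y,z,q,a)$ that is constant along the solutions of $d(y,z)/dq=\Phi$ wherever $v\ge0$.

**Size of the perturbation.** Treat $y,z,q,\theta$ as independent variables, so that $v$ may be negative. Consider the region where $v\ge-1$ and $|\theta|\le\varepsilon\exp(-q)$. There $y^2+z^2\le q+1$ and $|\alpha^2|\le1$. So $\rho$ is analytic and positive, and the denominator in (3) is at least $4$. Consequently, the derivatives of $\Phi$ of order at most three are bounded on this region by a fixed polynomial in $q$.

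Choose a smooth function $\chi$ that equals $1$ on $[0,\infty)$ and $0$ on $(-\infty,-1/2]$. Define

$$
\Psi(y,z,q,a)=\chi(v)\big[\Phi(y,z,q,a\exp(-q))-\Phi(y,z,q,0)\big],
$$

extended by zero where $v<-1/2$. The function $\Phi$ is *even* in $\theta$. By Taylor's theorem, for $|a|\le\varepsilon$ and a fixed exponent $p$,

$$
|\Psi|+|D_{(y,z,a)}\Psi|=O\big(\varepsilon(2+q)^p\exp(-2q)\big),\qquad q\ge-1. \tag{4}
$$

With $w=y+z$, we now study the equation

$$
\frac{d(y,z)}{dq}=\frac{(5w,\;w)}{4+2w^2}+\Psi. \tag{5}
$$

It is defined on the whole plane, and its right side equals $\Phi$ where $v\ge0$.

**A conserved quantity.** Without $\Psi$, equation (5) conserves both

$$
\ell=\tfrac14(5z-y)\qquad\text{and}\qquad H=w\exp(w^2/4-3q/2).
$$

For each $q$, the pair $(\ell,H)$ is a global coordinate system on the plane. In these coordinates, with $a$ as a third state variable, (5) reads

$$
\frac{d\ell}{dq}=\tfrac14(5\Psi_2-\Psi_1),\qquad \frac{dH}{dq}=H_w\,(\Psi_1+\Psi_2),\qquad\frac{da}{dq}=0, \tag{6}
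$$

where $H_w=(1+w^2/2)\exp(w^2/4-3q/2)$. On the support of $\Psi$ we have $w^2\le2q+2$, and hence

$$
\exp(-3q/2)\le H_w=O(1),\qquad |H_{ww}/H_w|\le1+|w|.
$$

Differentiating in $H$ means applying $H_w^{-1}\partial_w$. This costs at most a factor $\exp(3q/2)$, while (4) supplies $\exp(-2q)$. So the right side of (6) and its first derivatives in $(\ell,H,a)$ are all $O(\varepsilon\exp(-q/3))$. In particular, solutions exist for all $q$ and depend smoothly on their initial values.

Let $S(\ell,H,a,q)$ be the $\ell$-coordinate at time $0$ of the solution that passes through $(\ell,H,a)$ at time $q$. By definition, $S$ is constant along solutions. The bound just obtained has integral $O(\varepsilon)$ over $q\ge0$. Grönwall's inequality therefore gives, uniformly for $q\ge0$,

$$
|S-\ell|+|S_\ell-1|+|S_H|+|S_a|=O(\varepsilon).
$$

Constancy along (6) then gives $|S_q|=O(\varepsilon\exp(-q/3))$.

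Finally, regard $\eta=S-\ell$ as a function of $m$. The functions $\ell,H,a,q$ are smooth in $m$. The first three have bounded gradients, where for $H$ we use $w^2\le2q$. Also $|\nabla q|=2\sqrt q$. By the chain rule, $\eta$ is small. It depends on $y'$ and $\omega$ only through $q$ and $a$, and it is odd in $(y,z)$ because (5) is. ∎

### 4.2 THE TWO MODELS

We describe the first block. Each definition is repeated for the second block, with primed and unprimed symbols exchanged. The maps $T_\pm$ are shared by the two blocks.

**Coordinates.** In the coordinates $(y,z_1,z_2,z_3)$, define

| $k$ | $e_k$ | $\lambda_k$ |
|---|---|---|
| 1 | $(1,1,0,0)$ | $\tfrac14(5z_1-y+z_2+z_3)$ |
| 2 | $(0,1,-5,0)$ | $z_1$ |
| 3 | $(1,0,1,0)$ | $\tfrac14(5z_2-y+z_3)$ |
| 4 | $(1,0,0,1)$ | $\tfrac14(5z_3-y)$ |

Then $\lambda_k(e_k)=1$, and $\lambda_k(e_j)=0$ for $j>k$. So the vectors from the two blocks form a basis of $\mathbb R^8$. Let $u_k$ denote the dual basis. We have

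$$
u_2=\tfrac14(y-z_1-z_2-z_3),\qquad u_4=z_3,\qquad \lambda_k-u_k\in\operatorname{span}(\lambda_1,\dots,\lambda_{k-1}). \tag{7}
$$

For $k=1,3,4$, Lemma 1 gives a function $h_k=\lambda_k+\eta_k$ that is balanced for $e_k$. The function $h_2=\lambda_2$ is balanced for $e_2$, because neither involves $y$ or $y'$. Exchanging the blocks exchanges $T_+$ and $T_-$, so the primed functions are balanced too.

Let $g:\mathbb R^8\to\mathbb R^8$ have components $(h_1,h_2,h_3,u_4)$ and their primed copies. By (7), $g$ is an invertible linear map plus a small map.

**Treatments.** Each block has twelve treatments, $A_k,B_k,C_k$ for $k=1,\dots,4$. We use the abbreviations

$$
R_k=B_k+C_k\ \ (k\le3),\qquad R_4=A_4-C_4,\qquad M=g^{-1}(R,R').
$$

These are functions of the treatments, and they are the same functions in both models.

Let $\xi\in\mathbb R^8$, all the $\beta_k$ and $\gamma_k$, and $N$ be independent standard Gaussians. The equations of $\mathcal M^\pm$ are as follows, with each noise term in square brackets:

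$$
\begin{aligned}
A_k&=R_k-u_k(T_\pm M)+[u_k(\xi)-\gamma_k], &&k=1,2,3,\\
B_k&=A_k+[\beta_k], &&k=1,2,3,\\
C_k&=A_k-B_k+[\gamma_k], &&k=1,2,3,\\
B_4&=h_4(M)-R_4+[\beta_4],\\
C_4&=B_4+[\gamma_4],\\
A_4&=C_4+(A_1-R_1)+(A_3-R_3)+[u_4(\xi)+\gamma_1+\gamma_3].
\end{aligned} \tag{8}
$$

**Outcome.** There is a single outcome,

$$
Y=\pm\,y'(M)\sin\theta(M)+[4u_2(\xi)-4\gamma_2+N]. \tag{9}
$$

### 4.3 PROOF OF THEOREM 1

**The equations have the form (1).** The only nonlinear treatment mechanisms are those of $A_1,A_2,A_3,B_4$ and their primed copies. None of these variables enters $M$, so no mechanism depends on its own variable. The 25 noise terms are an invertible linear function of $(\xi,\beta,\gamma,N)$. Their covariance is therefore positive definite, and it depends on neither $\varepsilon$ nor the sign.

**Weak feedback.** Each mechanism is a linear function, independent of $\varepsilon$ and of the sign, plus a small function. By (7), the linear part for $A_k$ with $k\le3$ involves only $R_1,\dots,R_{k-1}$. The linear part for $B_4$ involves only $R_1,R_2,R_3$. So the matrix $L$ of linear parts is strictly lower triangular when each block is ordered as

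$$
A_1,B_1,C_1,\ A_2,B_2,C_2,\ A_3,B_3,C_3,\ B_4,C_4,A_4.
$$

Multiply the $j$th treatment by $\kappa^j$. For a fixed small $\kappa>0$, this makes $\|L\|_2\le1/2$ (compare Sethuraman et al., 2023, Proposition 1). Taking $\varepsilon$ small then gives claim 1. Both maps $f^\pm$ are now contractions, so both SCMs are models. The other claims do not depend on units, and we prove them in the units of (8).

**Equal graphs and opposite effects.** Let $\sigma$ negate all primed coordinates. Then $\sigma T_+\sigma=T_-$. By the symmetries in Lemma 1, $\sigma$ leaves each $h_k$ unchanged and negates each $h_k'$. Hence $f^-(x)=\sigma f^+(\sigma x)$. Also $f_Y^-=-f_Y^+$, so each variable has the same parents in both models. The effect $f_Y^+$ vanishes only on the hypersurface $y'(M)=0$. This proves claim 3.

**Equal laws of the treatments.** Fix the observational regime or a single-variable intervention. The relation $(R,R')=g(M)$ and the equations of the $B$'s and $C$'s, as modified by the intervention, determine $X$ from $(M,\beta,\gamma)$. None of these equations involves the sign. It is therefore enough to show that $(M,\beta,\gamma)$ has the same law in both models.

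For $k\le3$, put $G_k=R_k-A_k-\gamma_k$. The equation of $C_k$ says that $G_k=0$. Since $R_4=u_4(M)=u_4(T_\pm M)$, the equations of the $A$'s say that

$$
u_k(T_\pm M-\xi)=G_k\quad(k\le3),\qquad u_4(T_\pm M-\xi)=-G_1-G_3. \tag{10}
$$

There are three cases. Interventions in the second block are handled in the same way.

*Case 1: no intervention, or an intervention on some $B_k$ or on $C_4$.* All the $G$'s vanish, so $T_\pm M=\xi$. In both models, $M$ is standard Gaussian and independent of $(\beta,\gamma)$.

*Case 2: $do(C_k=t)$ with $k\le3$.* Now $G_k=t+\beta_k-\gamma_k$, and the other $G$'s vanish. By (10),

$$
T_\pm M=\xi+G_kn_k,\qquad\text{where}\quad n_1=e_1-e_4,\quad n_2=e_2,\quad n_3=e_3-e_4.
$$

Each $n_k$ has zero $y$- and $y'$-coordinates. Given $(\beta,\gamma)$, the vector $M$ therefore has law $\mathcal N(G_kn_k,I)$ in both models.

*Case 3: $do(A_k=t)$.* All the $G$'s vanish, and only the $k$th equation in (10) is lost. So $T_\pm M-\xi$ is a multiple of $e_k$. The equations of $B_k$ and $C_k$ give $h_k(M)=\tau$, where

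$$
\tau=t+\gamma_k\quad(k\le3),\qquad\tau=t-\beta_4-\gamma_4\quad(k=4).
$$

Let $\pi$ be the orthogonal projection onto $e_k^\perp$. We have shown that

$$
\big(h_k(M),\,\pi T_\pm M\big)=(\tau,\pi\xi). \tag{11}
$$

Because $\lambda_k(e_k)=1$, the map on the left is an invertible linear map plus a small map. Since $T_\pm$ preserves volume, its Jacobian determinant at $m$ has absolute value $\partial_{e_k}(h_k\circ T_\mp)(T_\pm m)/|e_k|$. Moreover,

$$
|\pi T_\pm m|^2=|m|^2-\langle e_k,T_\pm m\rangle^2/|e_k|^2.
$$

The variable $\tau$ has a Gaussian density $p_\tau$ and is independent of $\xi$. By the change of variables formula, the density of $M$ is proportional to

$$
p_\tau(h_k(m))\,\exp(-|m|^2/2)\,W_\pm(m),
$$

with $W_\pm$ as in (2). This is the same in both models, because $h_k$ is balanced for $e_k$. By (11), the law of $(\beta,\gamma)$ given $M=m$ is its law given $\tau=h_k(m)$. That law does not depend on the sign either.

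**Including the outcome.** By (7), the function

$$
J(m)=\pm y'\sin\theta+4u_2(T_\pm m)=y\cos\theta-z_1-z_2-z_3
$$

does not depend on the sign. Equation (9) becomes

$$
Y=J(M)-4u_2(T_\pm M-\xi)-4\gamma_2+N.
$$

If $A_2$ is not intervened on, then $u_2(T_\pm M-\xi)=G_2$. So $Y$ is the same function of $(M,\beta,\gamma,N)$ in both models, and $N$ is independent of the other arguments.

Under $do(A_2=t)$, the vector $T_\pm M-\xi$ is a multiple of $e_2$, and $e_2$ is orthogonal to the plane of rotation. Hence

$$
u_2(T_\pm M-\xi)=\big(\langle e_2,M\rangle-\langle e_2,\xi\rangle\big)/|e_2|^2.
$$

By (11), the Gaussian variable $\langle e_2,\xi\rangle$ is independent of $(M,\beta,\gamma,N)$. So $(X,Y)$ again has the same law in both models. This proves claim 2. ∎

**Remark 1 (The discrepancy can be large).** Take $n$ independent copies of the system and add their outcomes. The two resulting models are indistinguishable, and the Lipschitz constant of the feedback is unchanged. Now $\sup|f_Y^+-f_Y^-|$ grows like $n$, while the standard deviation of $U_Y$ grows like $\sqrt n$. Their ratio is unbounded.

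**Remark 2 (The graph is not identified either).** Subtract $f_Y^+$ from both outcome mechanisms. The models remain indistinguishable, and intervening on $Y$ adds no information. In one model $Y$ has no parents, while in the other it does. So some assumption such as faithfulness is needed for graph recovery from this design, even in contractive additive Gaussian models.

## 5 PROPOSED APPROACH

Theorem 1 shows that a bound on the strength of the feedback does not restore identifiability. We restrict the confounding instead. In (9), the outcome noise is four times the noise of $A_2$ plus an independent term. It is therefore correlated with the noise of $C_2$, but independent of it given the other treatment noises. We show that every counterexample has this feature.

### 5.1 MAIN ASSUMPTION

**Assumption 1 (Visible confounding).** For every $k$, if $\Sigma_{kY}\ne0$ then $(\Sigma^{-1})_{kY}\ne0$.

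In words, a treatment noise that is correlated with $U_Y$ stays correlated with it given the other treatment noises. The assumption places no restriction on the mechanisms or on the directed edges.

It is generic for every pattern of bidirected edges. Indeed, fix a pattern that contains $k\leftrightarrow Y$. The $(k,Y)$ cofactor is a polynomial in the free entries of $\Sigma$. It is nonzero when $\Sigma_{kY}$ is the only nonzero covariance between distinct noises, so it vanishes only on a null set.

### 5.2 MODEL IDENTIFICATION

Consider the regressions

$$
\mu_0(x)=\mathbb E[Y\mid X=x],\qquad \mu_k(x)=\mathbb E[Y\mid X_{-k}=x_{-k},\,do(X_k=x_k)].
$$

We use their continuous versions, which are unique because the regressors have full support. Let $\Delta_k=\mu_0-\mu_k$, let $\mathcal A=\{k:\Delta_k\not\equiv0\}$, and let $\Delta=(\Delta_k)_{k\in\mathcal A}$. Let $\Gamma$ be the observational covariance matrix of $\Delta(X)$, and let $d$ be the vector of its diagonal entries. The proof below shows that $\Gamma$ is invertible. Define

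$$
F(x)=\mu_0(x)-d^\top\Gamma^{-1}\Delta(x), \tag{12}
$$

with $F=\mu_0$ if $\mathcal A$ is empty.

**Theorem 2 (Identifiability under arbitrary feedback).** *For any model, the following are equivalent:*

1. *Assumption 1 holds;*
2. *$F(x)=\mathbb E[Y\mid do(X=x)]$ for all $x$;*
3. *$\mathbb E[Y-F(X)\mid do(X_k=t)]=0$ for all $k$ and for $t=0,1$.*

*Consequently, if a model satisfies Assumption 1, then every model indistinguishable from it has the same joint effect.*

*Proof.* **Computing the contrasts.** Let $P=\operatorname{Cov}(U)^{-1}$, and write $\mathbb E[U_Y\mid U]=b^\top U$. Then $b_k=0$ exactly when $(\Sigma^{-1})_{kY}=0$.

As in Saengkyongam and Silva (2020), we condition on the noise through the residuals. Observing $X=x$ is equivalent to observing $U=r(x)$. Under $do(X_k=x_k)$, observing $X_{-k}=x_{-k}$ is equivalent to observing $U_{-k}=r_{-k}(x)$. Since $\mathbb E[U_k\mid U_{-k}]=U_k-(PU)_k/P_{kk}$, we obtain

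$$
\mu_0=f_Y+b^\top r,\qquad\Delta_k=\frac{b_k}{P_{kk}}\,(Pr)_k. \tag{13}
$$

Thus $\mathcal A=\{k:b_k\neq0\}$, and $\Gamma$ is invertible.

**Computing $F$.** We have $\operatorname{Cov}(PU,U)=I$ and $\operatorname{Cov}(PU)=P$. In the observational regime, it follows that

$$
\operatorname{Cov}(\Delta_k(X),\,b^\top U)=b_k^2/P_{kk}=\Gamma_{kk}.
$$

So $d^\top\Gamma^{-1}\Delta(X)$ is the orthogonal projection of $b^\top U$ onto the span of $(PU)_k$, $k\in\mathcal A$. Write the remainder as $a^\top U$. Then

$$
F=f_Y+a^\top r. \tag{14}
$$

For $k\in\mathcal A$, we have $a_k=\operatorname{Cov}(a^\top U,(PU)_k)=0$. For $j\notin\mathcal A$, the projection is uncorrelated with $U_j$, so $\operatorname{Cov}(a^\top U,U_j)=\Sigma_{jY}$. Therefore $a=0$ exactly when $\Sigma_{jY}=0$ for all $j\notin\mathcal A$, which is Assumption 1. Since $r$ is onto, (14) shows that statements 1 and 2 are equivalent. Statement 2 implies statement 3, because $U_Y$ has mean zero.

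**Checking the assumption from the data.** Suppose that statement 3 holds and that $a_k\ne0$. Let $\psi(t,u)$ be the value of $r_k$ at the unique point with $x_k=t$ and $r_{-k}(x)=u$. Under $do(X_k=t)$, equation (14) gives

$$
Y-F(X)=U_Y-\sum_{j\ne k}a_jU_j-a_k\,\psi(t,U_{-k}).
$$

So $\psi(0,U_{-k})$ and $\psi(1,U_{-k})$ are both integrable with mean zero. However, the continuous function $\psi(1,\cdot)-\psi(0,\cdot)$ never vanishes, because $r$ is injective. It therefore has a constant sign, which is a contradiction. Hence $a=0$.

Finally, both $F$ and statement 3 depend only on the observational and single-variable interventional laws. This gives the last claim. ∎

When $\Gamma$ is diagonal, (12) reduces to $\sum_k\mu_k-(K-1)\mu_0$. The decomposition of Kekić et al. (2025) gives the same expression in their acyclic, additive-outcome setting.

When every $b_k$ is nonzero, (13) gives $(\Gamma^{-1}\Delta)_k=P_{kk}r_k/b_k$. Since $r_k$ has slope one in $x_k$, this determines $r_k$. In that case the outcome regressions also recover every mechanism of the feedback network among the treatments.

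### 5.3 MODEL ESTIMATION

Formula (12) suggests an estimator made of $K+1$ regressions and one covariance matrix. It needs no graph and no equilibrium computation. Generic identifiability does not, however, give a uniform guarantee for this or any other method.

**Proposition 1.** *In the two models of Theorem 1, replace $\Sigma$ by any positive definite $\tilde\Sigma$. Put $D=\mathrm{KL}(\mathcal N(0,\tilde\Sigma)\,\|\,\mathcal N(0,\Sigma))$, and fix $x$ with $f_Y^+(x)\neq0$. Suppose a procedure draws $n$ samples, choosing the observational regime or a single-variable intervention adaptively for each, and then reports the sign of the joint effect at $x$. In one of the two models it errs with probability at least $\frac12-\sqrt{nD/2}$.*

*Proof.* For fixed mechanisms, the record of the experiment is a function of $n$ independent noise vectors and the procedure's own randomness. By Pinsker's inequality, replacing $\tilde\Sigma$ by $\Sigma$ changes its law by at most $\sqrt{nD/2}$ in total variation. Under $\Sigma$, the two models give the record the same law. Under $\tilde\Sigma$, the two laws are therefore within $2\sqrt{nD/2}$ of each other. The two error probabilities thus sum to at least $1-2\sqrt{nD/2}$. ∎

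Matrices that satisfy Assumption 1 come arbitrarily close to $\Sigma$, and $D=O(\|\tilde\Sigma-\Sigma\|^2)$. For these matrices the joint effect is identifiable and does not change with $\tilde\Sigma$. Even so, learning its sign takes $\Omega(\|\tilde\Sigma-\Sigma\|^{-2})$ samples.

## 6 DISCUSSION

With additive Gaussian noise, single-variable interventions determine joint effects within the class of acyclic models and within the class of linear models. We have shown that they fail once nonlinear feedback is admitted, however weak it is. Visible confounding is a third sufficient condition. It needs no assumption on the form of the mechanisms, and it can be checked from the distributions that the design provides.

Our counterexample relies on exact relations among the noise covariances. Theorem 2 shows that every counterexample must, and Proposition 1 shows that the statistical difficulty persists nearby.

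Two questions remain. We have not tried to minimize the number of treatments, so the smallest $K$ for which identification fails is unknown. Also, Assumption 1 is necessary for formula (12), but we do not claim that it is necessary for identifiability. Finding exactly which covariance matrices identify the joint effect for all mechanisms is open.
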